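# A short proof that forgetting leads to chaos in attractor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse network of rate neurons that learns online can hold recent memories as fixed points and older ones as chaotic states. Pereira-Obilinovic, Aljadeff and Brunel obtained this result by assuming Gaussian synaptic inputs and solving three coupled order-parameter equations numerically. In this work we prove it without that assumption and without numerics. We derive the dynamical mean field theory (DMFT) on finite time intervals by deleting two neurons, for every sparsity $1\ll K\ll N$. We then show that fixed-point and chaotic states are the roots of one and the same monotone scalar equation. It follows that the input currents shrink in distribution as a memory ages. This single fact gives uniqueness of memory states, a single transition to chaos, the capacity, and a single age at which retrieval becomes unstable toward recent memories. Whenever the learning gain permits retrieval, stable fixed-point and chaotic memories coexist for an interval of forgetting time scales.

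## I. INTRODUCTION

In an attractor network, recall is the relaxation of activity to a state correlated with a stored pattern [1]. That state need not be static. Random rate networks become chaotic at strong coupling [2], and Tirozzi and Tsodyks found that a diluted Hopfield network can be chaotic while keeping a finite overlap with a memory [3].

When old patterns fade as new ones are learned [4], the kind of retrieval can depend on age. Pereira-Obilinovic, Aljadeff and Brunel [5] (PAB in the following) found that an aging memory is first a fixed point, then a chaotic state, and is finally lost through an instability toward a newer memory. They state no formal theorem. We take their main result to be the DMFT together with this phase diagram.

Their derivation follows the standard route [2,3,6]. The input is taken to be Gaussian, three coupled equations are written for the overlap, the variance and the long-time covariance, and each branch of solutions is followed numerically. We know of no earlier proof that the chaotic memory branch exists, is unique, or is ordered by age.

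Here we treat both phases at once. We fix the mean input instead of the age, and write the remaining conditions as a minimum of one ratio. Concavity of the transfer function makes this ratio monotone, and the age is read off at the end. Theorem 1 gives the DMFT, and Theorem 2 gives the phase diagram. As in PAB, a memory state is a stationary solution of the DMFT, and chaos means a decaying autocovariance. Besides textbook probability, we use only two general bounds on norms of random matrices, stated in Appendix A.

## II. MODEL

The currents $h_i$ and rates $r_i=\phi(h_i)$, with $\phi=\tanh$, obey

$$
\dot h_i=-h_i+\sum_{j=1}^N W_{ij}r_j,\qquad W_{ij}=c_{ij}J_{ij},\qquad J_{ij}=\frac AK\sum_{\mu\ge0}\rho^\mu\eta_i^\mu\eta_j^\mu .\tag{1}
$$

Here $A>0$ is the learning gain, $\rho=e^{-1/(\tau K)}$, and $\tau>0$ is the forgetting time scale. We set $c_{ii}=0$. The other $c_{ij}$ are independent Bernoulli variables with mean $p=K/N$. The pattern entries $\eta_i^\mu$ are independent fair signs. Theorem 1 also allows any bounded law of mean zero and variance one, and other variances can be absorbed into $A$.

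We let $K\to\infty$ and $p\to0$. The $J_{ij}$ are uniformly bounded, and for $i\ne j$,

$$
g_K^2:=K\,\mathbb EJ_{ij}^2\to g^2:=\frac{A^2\tau}{2},\qquad \mathbb E|J_{ij}|^3=O(K^{-3/2}).
$$

A fixed number of patterns $\mu_l$ are cued through the initial condition. Their scaled ages $\mu_l/K$ tend to $s_l$, and we put $a_l=Ae^{-s_l/\tau}$. Let $\omega_i$ collect $h_i(0)$ and the cued entries $\eta_i^{\mu_l}$. We assume that the $\omega_i$ are i.i.d. with a fixed law, independent of the graph and of the other patterns.

The overlaps and the correlation function of the network are

$$
m_\mu(t)=\frac1N\sum_i\eta_i^\mu r_i(t),\qquad C^N(t,t')=\frac1N\sum_ir_i(t)r_i(t').
$$

We write $\theta^N$ for the cued overlaps together with $C^N$, and $\sum'$ for a sum over uncued patterns. Throughout, $z,z'$ are independent standard Gaussians, and $o_P(1)$ denotes a term that vanishes in probability.

## III. DYNAMIC MEAN FIELD THEORY

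### A. Formalism

Given continuous order parameters $\theta=((m_l),C)$, define an effective neuron by

$$
\dot h=-h+\sum_l a_l\eta^l m_l(t)+g\,\xi(t).\tag{2}
$$

Here $\omega=(h(0),(\eta^l))$ has the law of $\omega_i$, and $\xi$ is an independent centered Gaussian process with covariance $C$. The DMFT equations, abbreviated $\theta=\mathcal T\theta$, are

$$
m_l(t)=\mathbb E\,\eta^l\phi(h(t)),\qquad C(t,t')=\mathbb E\,\phi(h(t))\phi(h(t')).\tag{3}
$$

**Theorem 1.** *Equations (2,3) have a unique solution $\theta$. At all fixed times, $\theta^N\to\theta$ and $\sum'\rho^\mu m_\mu^2\to0$ in probability. Any fixed number of neurons converge, in finite-dimensional distributions, to independent copies of the effective neuron.*

*Proof.* Work on $[0,T]$. A test function $F(\omega,h)$ will be bounded and depend on finitely many values of $h$, with three bounded derivatives in these values. Let $F^\theta(\omega)$ be its average over $\xi$ under Eq. (2), and let $\bar F(\theta)=\mathbb EF^\theta(\omega)$. If $F$ involves only times up to $t$, Gaussian interpolation gives

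$$
|F^\theta-F^{\theta'}|\le L\int_0^t|m-m'|+L\int_0^t\!\!\int_0^t|C-C'| .\tag{4}
$$

Let $\|\cdot\|_t$ be the supremum over times up to $t$. Then $\|\mathcal T\theta-\mathcal T\theta'\|_t\le L'\int_0^t\|\theta-\theta'\|_u\,du$, and Picard iteration gives existence and uniqueness.

*Deleting neurons.* Fix $n$. Let $r^0$ be the rates when $r_1,\dots,r_n$ are held at zero, and mark all quantities computed from $r^0$ with a superscript $0$. This network is independent of the patterns, initial values and connections of the deleted neurons. Appendix A proves that $\mathbb E\|pJ\|^2=O(1)$ and that, for $i\le n$,

$$
p\sup_{t\le T}\|r-r^0\|^2=o_P(1),\qquad \int_0^T\sum_jc_{ij}(r_j-r_j^0)^2dt=o_P(1).\tag{5}
$$

In particular $\theta^N-\theta^0=o_P(1)$. Since $\mathbb E\sum_jW_{ij}^2=O(1)$, Cauchy–Schwarz lets us replace the input to neuron $i\le n$ by

$$
\sum_jW_{ij}r_j^0=\sum_lA\rho^{\mu_l}\eta_i^{\mu_l}m^0_{\mu_l}+\zeta_i+Y_i^0,
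$$

where

$$
\zeta_i=\sum_{j>n}(c_{ij}-p)J_{ij}r_j^0,\qquad Y_i^0=A\sum\nolimits'\rho^\mu\eta_i^\mu m_\mu^0 .
$$

Let $\tilde h_i$ be the current produced by this input with $Y_i^0$ omitted. Then

$$
h_i(t)=\tilde h_i(t)+\int_0^te^{u-t}Y_i^0(u)\,du+o_P(1).\tag{6}
$$

*The field $\zeta_i$ is Gaussian.* Let $\mathcal F$ be generated by everything except the first $n$ rows of $c$. Given $\mathcal F$, the fields $\zeta_1,\dots,\zeta_n$ are independent. Each is a sum of independent centered terms, with covariance

$$
\frac{1-p}N\sum_{j>n}KJ_{ij}^2\,r_j^0(t)r_j^0(t').
$$

Averaging over the patterns of neuron $i$ alone gives

$$
\mathbb E_{\eta_i}(KJ_{ij}^2-g_K^2)(KJ_{ik}^2-g_K^2)=\frac{2A^4}{K^2}\sum_{\mu\ne\nu}\rho^{2\mu+2\nu}\eta_j^\mu\eta_k^\mu\eta_j^\nu\eta_k^\nu .
$$

This is bounded for $j=k$, and has $L^2$ norm $O(1/K)$ for $j\ne k$. (For nonbinary patterns, replace $g_K^2$ by the $\mu=\nu$ part of $KJ_{ij}^2$ or $KJ_{ik}^2$, which tends to $g^2$ in $L^2$.) As $|r_j^0|\le1$, the covariance differs from $g^2C^0(t,t')$ by $o(1)$ in $L^2$, uniformly in $t,t'$.

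The conditional third absolute moments sum to at most $p\sum_{j>n}|J_{ij}|^3$, whose mean is $O(K^{-1/2})$. Lindeberg's replacement bound and Eq. (4) therefore give

$$
\mathbb E[F(\omega_i,\tilde h_i)\mid\mathcal F]=F^{\theta^0}(\omega_i)+o_P(1).\tag{7}
$$

*Uncued overlaps vanish.* Let $J'$ be the uncued part of $J$, so that $0\preceq J'\preceq J$. Put $Y=pJ'r$ and $Q=r\cdot Y/N=A\sum'\rho^\mu m_\mu^2$. Exchangeability gives $\mathbb EY_1^2\le\mathbb E\|pJ\|^2$, and averaging over $\eta_1$ gives $\mathbb E(Y_1^0)^2\le A\,\mathbb EQ^0\le A\,\mathbb E\|pJ\|$. Moreover,

$$
|Y_1-Y_1^0|^2\le\Big(p\sum_jJ_{1j}'^{\,2}\Big)\,p\|r-r^0\|^2,\qquad |Q-Q^0|\le\frac{2\|pJ\|\,\|r-r^0\|}{\sqrt N}.
$$

The factor in parentheses has bounded mean. Both differences thus vanish in probability by Eq. (5), and in $L^1$ because they are bounded in $L^2$. Using exchangeability again,

$$
A^{-1}\mathbb E(Y_1^0)^2\le\mathbb EQ+o(1)=\mathbb E[\phi(h_1)Y_1^0]+o(1).\tag{8}
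$$

The variable $Y_1^0$ is $\mathcal F$-measurable and has mean zero given $(\omega_1,r^0)$. Hence Eq. (7) gives $\mathbb E[\phi(\tilde h_1)Y_1^0]\to0$. By Eqs. (6,8), the bounded function $\epsilon(t)=\limsup_N\|Y_1^0(t)\|_{L^2}$ satisfies $\epsilon(t)^2\le A\epsilon(t)\int_0^t\epsilon$. Gronwall's lemma gives $\epsilon=0$. Thus $\mathbb EQ\to0$ and $h_i=\tilde h_i+o_P(1)$.

*Closing the equations.* Conditional independence and Eq. (7) now give

$$
\mathbb E\Big[\prod_{i\le n}F_i(\omega_i,h_i)\,\Big|\,\theta^0\Big]=\prod_{i\le n}\bar F_i(\theta^0)+o_P(1).\tag{9}
$$

Expand the mean square of $N^{-1}\sum_iF(\omega_i,h_i)-\bar F(\theta^N)$. By exchangeability and Eq. (9) with $n=2$, it tends to zero. So $\theta^N-\mathcal T\theta^N\to0$ in mean at all fixed times.

Let $\delta(t)$ be the supremum, over times up to $t$, of $\limsup_N\mathbb E|\theta^N-\theta|$. Equation (4) and Fatou's lemma give $\delta(t)\le L'\int_0^t\delta$, so $\delta=0$. Equation (9) then gives the last assertion. ∎

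### B. Transitions to chaos

We now consider stationary solutions for one binary pattern of age $s$, and put $a=Ae^{-s/\tau}$. The process $\eta h(t)$ is Gaussian, with mean $b=am$, autocovariance $\Delta(t)$ and variance $v=\Delta(0)$. With $X=b+\sqrt v\,z$, we have $m=\mathbb E\phi(X)$, and we define

$$
\chi=\mathbb E\phi'(X),\qquad \lambda=g^2\,\mathbb E\phi'(X)^2 .
$$

In this subsection $b\ge0$ is a free parameter. The relation $b=am$ is imposed in Section III C.

Let $f(y)=\mathbb E\phi(X)\phi(X')$, where $X,X'$ are jointly Gaussian with mean $b$, variance $v$ and covariance $y$. Gaussian integration by parts gives $f^{(k)}(y)=\mathbb E\phi^{(k)}(X)\phi^{(k)}(X')$, and the Hermite expansion is

$$
f(y)=\sum_{k\ge0}\frac{[\mathbb E\phi^{(k)}(X)]^2}{k!}\,y^k,\qquad |y|\le v.\tag{10}
$$

Thus $G(y)=g^2f(y)-y$ is smooth and strictly convex on $[0,v]$. The stationary form of Eqs. (2,3) is $\Delta=\frac12e^{-|t|}*g^2f(\Delta)$. For bounded even $\Delta$, this is equivalent to the Newtonian equation of Ref. [2],

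$$
\ddot\Delta=-G(\Delta),\qquad\Delta(0)=v,\qquad\dot\Delta(0)=0.\tag{11}
$$

Its energy integral is $\dot\Delta^2=2I(\Delta)$, where $I(y)=\int_y^vG$. Note that $b>0$ forces $v>0$.

Following Refs. [2,5], we call a solution a *fixed point* if $\Delta$ is constant and $\lambda\le1$. We call it *chaotic* if $\Delta$ is not constant and has a limit $w$ as $t\to\infty$. A *state* is a solution of either kind, and a *memory state* is a state with $b=am>0$. The temporal variance is $d=v-w$, with $d=0$ for a fixed point.

Both kinds of state are described by the function

$$
\Psi(b,v)=\min_{0\le d\le v}R(b,v,d),\qquad R(b,v,d)=\frac{\int_{v-d}^vf(y)\,dy}{\int_{v-d}^vy\,dy},\tag{12}
$$

where $R(b,v,0)=f(v)/v$.

**Lemma 1.** *A state with mean $b\ge0$ and variance $v>0$ exists if and only if*

$$
g^2\,\Psi(b,v)=1.\tag{13}
$$

*It is then unique, its temporal variance is the unique minimizer in Eq. (12), and it is chaotic exactly when $\lambda>1$.*

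*Proof.* Equation (13) says that $I\ge0$ on $[0,v]$, and that either $G(v)=0$ or $I(w)=0$ for some $w<v$. Also $G'(v)=\lambda-1$.

A fixed point has $G(v)=0$ and $G'(v)\le0$. By convexity $G>0$ on $[0,v)$, so Eq. (13) holds, with $d=0$ as the only minimizer.

A chaotic state has $w\ge0$, since $w$ is the limiting variance of a time average. Letting $t\to\infty$ in Eq. (11) and in its energy integral gives

$$
G(w)=0,\qquad I(w)=0.\tag{14}
$$

We have $w<v$, since otherwise $\Delta$ would be constant. So $G$ has a second zero $w'\in(w,v)$. By convexity it is negative on $(w,w')$ and positive on $[0,v]\setminus[w,w']$. Hence $I>0$ except at $w$ and $v$, while $G(v)>0$ and $G'(w)<0<G'(v)$. Thus $\lambda>1$, and Eq. (13) holds with $v-w$ as the only minimizer.

Conversely, assume Eq. (13). If $G(v)=0$, then $I\ge0$ forces $G'(v)\le0$, and we have a fixed point. Otherwise $I$ attains its minimum $0$ at some $w<v$. Then $G(w)=0$; this also holds if $w=0$, because $G(0)=g^2m^2\ge0$. We are back in the situation of Eq. (14), so the solution of Eq. (11) decreases from $v$ to $w$. Appendix B checks that it is a covariance. In both cases Eq. (11) determines $\Delta$. ∎

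Equations (14) are Eqs. (27,28) of PAB, whose parameters are $\Delta_{0s}=v/A^2$ and $\Delta_{1s}=w/A^2$. The advantage of Eq. (13) is that it is monotone. We will repeatedly use the following fact.

**(M)** If $H$ is bounded, even and strictly increasing on $[0,\infty)$, then $\mathbb EH(\sigma(x+z))$ is strictly increasing in $\sigma>0$ and in $x\ge0$.

This is clear for $\sigma$. For $x$, it holds because $\mathbb P(|x+z|>y)$ increases with $x$ for each $y>0$.

**Lemma 2.** *For each $b>0$, Eq. (13) has exactly one root $v$. Both $v$ and $x=b/\sqrt v$ increase strictly with $b$.*

*Proof.* Let $\Phi=\log\cosh$, so that $\Phi'=\phi$. Gaussian integration by parts shows that the numerator of $R$ is $\frac12\mathbb E[\Phi(X)-\Phi(X')]^2$, taken at covariance $v-d$. Write $X,X'=M\pm D$, where

$$
M=b+\sigma z,\qquad D=\sqrt{d/2}\;z',\qquad\sigma^2=v-d/2.\tag{15}
$$

The denominator of $R$ is $d\sigma^2$. Therefore

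$$
R=\frac{\mathbb E[z'^2\,\psi(M,D)^2]}{\sigma^2},\qquad
\psi(M,D)=\frac12\int_{-1}^1\phi(M+uD)\,du=\int_0^1\frac{\sinh 2M\;du}{\cosh2M+\cosh2uD}.\tag{16}
$$

The function $\psi$ is odd and increasing in $M$, and $|\psi|$ decreases with $|D|$. It is strictly concave for $M>0$, since

$$
\partial_M^2\psi=\frac{\phi'(M+D)-\phi'(M-D)}{2D}<0 .
$$

So $\psi/M$ decreases strictly with $|M|$. Together with (M), this proves:

**(R)** As a function of $(\sigma,\,b/\sigma,\,d)$, the ratio $R$ is strictly decreasing in the first variable, strictly increasing in the second, and nonincreasing in the third.

Apply (R) at fixed $d/v$, and then minimize over $d/v\in[0,1]$. The continuous function $\Psi$ is strictly decreasing in $v$ at fixed $x$, and strictly increasing in $x$ at fixed $v$. In particular it decreases in $v$ at fixed $b$. Since $m^2/v\le\Psi\le1/v$, it runs from $\infty$ to $0$, and there is one root $v\le g^2$.

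Raising $b$ raises $\Psi$, so the root increases. As $\Psi$ keeps the value $g^{-2}$ while $v$ increases, $x$ must increase too. ∎

At $b=0$, Eq. (16) gives $\Psi(0,0^+)=1$. So a root $v_0>0$ exists exactly when $g>1$, and it increases to infinity with $g$. Since $G(0)=0$, the proof of Lemma 1 shows that this background state is chaotic, with $w=0$ and $\lambda>1$. Equation (14) becomes

$$
v_0^2=2g^2\,\mathrm{Var}\,\Phi(\sqrt{v_0}\,z).\tag{17}
$$

We set $v_0=0$ for $g\le1$. Strict monotonicity of $\Psi$ makes $v$ jointly continuous in $b\ge0$ and $g>0$.

The transition to chaos now follows. By Lemma 2, $|X|=\sqrt v\,|x+z|$ increases in distribution with $b$. By (M), **both $\chi$ and $\lambda$ decrease strictly with $b$**. They tend to $0$ as $b\to\infty$. If $g\le1$, then $\lambda<1$ for every $b>0$. If $g>1$, then $\lambda=1$ at exactly one value $b_{\rm ch}>0$, and the state is chaotic exactly when $b<b_{\rm ch}$.

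### C. Capacity

It remains to find the age that corresponds to $b$. The condition $b=am$ reads

$$
\frac{e^{s/\tau}}A=\frac mb=\int_0^1\mathbb E\,\phi'\big(\sqrt v\,(ux+z)\big)\,du.\tag{18}
$$

By Lemma 2 and (M), the right side decreases strictly with $b$. It runs from $\chi_c=\mathbb E\phi'(\sqrt{v_0}\,z)$ down to $0$. A memory state therefore exists if and only if

$$
s<s_c=\tau\log(A\chi_c),\tag{19}
$$

and it is unique. Its mean input $b$ is continuous in $(s,\tau)$ and decreases strictly with age, reaching $0$ at $s_c$. Equations (17,19) are the capacity equations (29,30) of PAB.

The overlap $m=\mathbb E\phi(\sqrt v(x+z))$ increases with $x$. It also increases with $v$, because $\phi$ is odd and the density of $x+z$ is larger at $y>0$ than at $-y$. Hence $m$ decreases strictly and continuously to zero with age.

### D. Stability of memory states

Add a second pattern $\eta'$ of age $s'$ to Eq. (2), and write the current as $h'+\eta'b'(t)$, with $h'$ independent of $\eta'$. Then

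$$
\dot b'=-b'+\tfrac12Ae^{-s'/\tau}\,\mathbb E[\phi(h'+b')-\phi(h'-b')].
$$

The equations for $m$ and $C$ are even in $b'$, so they are unchanged at first order. The linearization about the memory state is thus exactly

$$
\dot b'=(Ae^{-s'/\tau}\chi-1)\,b'.\tag{20}
$$

As in PAB, stability refers to these perturbations. The fastest direction is the newest memory, $s'=0$. The state is stable if $A\chi<1$ and unstable if $A\chi>1$.

Suppose $s_c>0$. By (M), the integrand in Eq. (18) exceeds $\chi$ for $u<1$. So $A\chi<1$ at $s=0$. As $s\to s_c$, we have $A\chi\to e^{s_c/\tau}>1$. Since $\chi$ increases strictly with age, $A\chi=1$ at exactly one age $s^*\in(0,s_c)$.

## IV. DYNAMICS WITHOUT FORGETTING

The model of Ref. [3] stores $\alpha K$ patterns with equal weights. The proof of Theorem 1 applies with $\rho^\mu$ replaced by the indicator of $\mu<\alpha K$, and gives $a=A$ and $g^2=A^2\alpha$. The memory state is therefore the state of age zero at $\tau=2\alpha$.

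It exists exactly when $A\chi_c>1$. Now $\chi_c=1$ for $g\le1$, and $\chi_c$ decreases strictly to $0$ for $g>1$. So there is no retrieval for $A\le1$. For $A>1$, retrieval occurs exactly below a finite load $\alpha_c$, at which $g>1$.

At small loads, $\lambda\le g^2<1$. As $\alpha\to\alpha_c$, Eq. (18) gives $b\to0$, so $\lambda$ tends to its background value, which exceeds $1$. There is therefore a first load $\alpha_1\in(0,\alpha_c)$ at which $\lambda=1$.

## V. DYNAMICS WITH FORGETTING

We can now state the main result.

**Theorem 2.** *Memory states exist if and only if $A>1$ and $\tau<\tau_c=2\alpha_c$. In that case:*

1. *A memory of age $s$ has a memory state exactly when $s<s_c$. The state is unique, and its overlap decreases strictly and continuously to zero with age.*
2. *If $g\le1$, all memory states are fixed points. If $g>1$, the equation $\lambda=1$ defines one age $s_{\rm ch}<s_c$, possibly negative. States with $s\le s_{\rm ch}$ are fixed points, and older states are chaotic.*
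3. *The temporal variance $d$ is continuous in $s$. Among chaotic states, both $d$ and the mean square speed $\mathbb E\dot h^2$ increase strictly with age.*
4. *The equation $A\chi=1$ defines one age $s^*\in(0,s_c)$. Younger states are stable, and older states are unstable toward the newest memory. The capacity $s^*$ attains its maximum at some $\tau\in(0,\tau_c)$.*
5. *For every $A>1$ there is a nonempty open interval of $\tau$ on which $0<s_{\rm ch}<s^*<s_c$. There, stable fixed-point memories coexist with older, stable chaotic memories.*

*Proof.* The existence criterion is that of Section IV. Items 1 and 2 follow from Sections III B and III C, since $b$ decreases with age.

The threshold in item 4 was found in Section III D. It is continuous in $\tau$, being the unique root of a continuous, strictly monotone equation. Also $0<s^*<s_c$, and $s_c\to0$ at both ends of $(0,\tau_c)$. So the maximum is attained inside the interval.

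For item 5, put $\tau_1=2\alpha_1$, where the newest memory has $\lambda=1$. Choose $0<s_1<s^*(\tau_1)$. At $(s_1,\tau_1)$ we have $\lambda>1$ and $A\chi<1$. Both inequalities persist for $\tau$ slightly below $\tau_1$. For these $\tau$ the newest memory has $\lambda<1$, by the choice of $\alpha_1$. Hence $0<s_{\rm ch}<s_1<s^*$.

For item 3, $d$ is continuous because it is the unique minimizer in Eq. (12). Take two chaotic states with $b_1<b_2$, so that state 1 is the older and $v_1<v_2$. Then

$$
R(b_1,v_1,d_1)=g^{-2}\le R(b_2,v_2,d_1).
$$

By (R), the inequality

$$
\frac{b_2^2}{b_1^2}>\frac{v_2-y/2}{v_1-y/2}
$$

holds at $y=d_1$. Its right side increases with $y$, so it holds on $[0,d_1]$. With $M,D$ as in Eq. (15) at $d=y$,

$$
f'(v-y)=\mathbb E\,\phi'(M+D)\phi'(M-D)=\mathbb E\,\frac4{(\cosh2M+\cosh2D)^2}.
$$

Applying (M) at fixed $D$ gives

$$
G_1'(v_1-y)>G_2'(v_2-y),\qquad 0\le y\le d_1.\tag{21}
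$$

Integrating by parts in Eq. (14) shows that $\int_0^{d_i}y\,G_i'(v_i-y)\,dy=0$. By Eq. (21), $\int_0^{d_1}y\,G_2'(v_2-y)\,dy<0$. This integral stays negative for larger upper limits, because $G_2'(v_2-y)$ decreases in $y$. Hence $d_2<d_1$.

Finally, $\mathbb E\dot h^2=-\ddot\Delta(0)=G(v)$. If $G_1(v_1)\le G_2(v_2)$, integrating Eq. (21) twice would give $I_1(v_1-d_2)<I_2(v_2-d_2)=0$. This contradicts $I_1\ge0$. ∎

## VI. DISCUSSION

The phase diagram of PAB rests on one comparison: older memories have smaller input currents in distribution. Their neurons are less saturated, which raises both $\lambda$ and $\chi$. Equation (13) gives this comparison in both phases together. It replaces the numerical continuation of separate branches, the assumption that the overlap vanishes continuously, and the auxiliary relaxational dynamics used in PAB to study stability.

### A. Relation with other chaotic networks

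The Newtonian equation is due to Sompolinsky, Crisanti and Sommers [2]. Versions of Eq. (14) appear in Refs. [3,5,6], and the transition, capacity and instability lines for the present model are those of PAB. Recent work on related models still locates the variance by numerical shooting [7].

For $d=0$, the decrease of $R$ in $v$ is the Latała–Guerra lemma of spin glass theory [8]. Lemma 2 reproves it and extends it to chaotic states. We are not aware of an earlier use of the minimum in Eq. (12). Appendix B uses the Fourier majorant idea, as in the work of Lenzmann and Sok [9], together with the Bogomolny bound for a one-dimensional action.

### B. Network sparsity

Deleting neurons is the cavity method [10]. Earlier treatments of diluted attractor networks expand a path integral formally [11], or use tree-like neighborhoods when $K\ll\log N$ [12]. Rigorous limits for dense networks with independent couplings and additive noise have been obtained through large deviations and Girsanov's theorem [13,14].

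Theorem 1 needs none of these tools, because a neuron samples only a fraction $p$ of the disturbance it causes. It shows that $K\to\infty$ and $K/N\to0$ suffice at fixed times. The departures from the DMFT that PAB observe at denser sparse scalings must therefore come from finite size, or from times that grow with $N$.

### C. Predictions and limitations

Item 3 of Theorem 2 gives a precise form to the prediction of PAB that older memories fluctuate more strongly and more quickly.

Theorem 2 concerns stationary solutions of the limiting theory, as does the analysis of PAB. We do not prove that a finite network approaches these solutions at long times, and we do not compute its Lyapunov exponents. Nor do we rederive the numerical values in PAB, including their observation that the optimal $\tau$ falls inside the coexistence range at $A=10$. The formal extension of the DMFT to unbounded pattern distributions is not covered.

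## APPENDIX A: EFFECT OF DELETING FINITELY MANY NEURONS

We use two general bounds for an $N\times N$ matrix $Z$ with independent centered entries.

* If the entries are bounded by a constant, then $\mathbb E\|Z\|^4=O(N^2)$ [15].
* If the entries are bounded by $\sigma_*$, and all row and column sums of their variances are at most $\sigma^2$, then $\mathbb E\|Z\|\le L(\sigma+\sigma_*\sqrt{\log N})$ for a universal constant $L$ [16].

Let $Z_k$ be the matrix whose columns are the patterns with $kN\le\mu<(k+1)N$. Then $0\preceq pJ\preceq(A/N)\sum_k\rho^{kN}Z_kZ_k^\top$. Since $\sum_k\rho^{kN}=O(1)$, the first bound gives $\mathbb E\|pJ\|^2=O(1)$.

We turn to Eq. (5). For a continuous path $\gamma:[0,T]\to[-1,1]^n$, let $r^\gamma$ be the rates when $(r_1,\dots,r_n)$ is clamped to $\gamma$. Each $r^\gamma$ is $\mathcal F$-measurable. The true rates are obtained by taking for $\gamma$ the true path $\gamma_*$ of these $n$ neurons. By passing to subsequences, it suffices to treat two cases.

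*Case 1: $K/\log^2N\to0$.* Let $B=\max_j\sum_{i>n}|W_{ij}|$. Given the patterns of neuron $j$, the entries of column $j$ are independent. For $i\ne j$, $|J_{ij}|$ is bounded and has conditional mean $O(K^{-1/2})$. Hence

$$
\mathbb E\exp\Big(4T\sum_i|W_{ij}|\Big)\le\big(1+Lp/\sqrt K\big)^N\le e^{L\sqrt K}.
$$

A union bound gives $\mathbb P(e^{BT}>\sqrt N)\le e^{L\sqrt K}/N\to0$.

Put $\delta_j(t)=\sup_\gamma|r_j^\gamma(t)-r_j^0(t)|\le2$. Equation (1) gives $\sum_j\delta_j(t)\le n+B\int_0^t\sum_j\delta_j$. So $\sum_j\delta_j^2\le2ne^{BT}\le2n\sqrt N$ with probability tending to one. Both $p\|r-r^0\|^2$ and $\mathbb E[\sum_jc_{ij}\delta_j^2\mid\mathcal F]$, for $i\le n$, are then at most $2np\sqrt N\to0$. This proves Eq. (5).

*Case 2: $K/\log^2N$ is bounded away from zero.* Given the patterns, $W$ has independent entries and mean $p(J-\operatorname{diag}J)$. The row and column sums of its variances are at most $\max_ip(J^2)_{ii}\le\|pJ\|\max_iJ_{ii}$. Hoeffding's inequality gives $\max_{i\ne j}|J_{ij}|\le L\sqrt{(\log N)/K}$ with probability tending to one. The second matrix bound shows that $\|W\|$ is bounded in probability.

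Fix a large $\Lambda$. Let $\mathcal E\in\mathcal F$ be the event that $W$, with its first $n$ rows removed, has norm at most $\Lambda$. On $\mathcal E$, Gronwall's lemma gives

$$
\sup_t\|r^\gamma-r^{\gamma'}\|\le e^{\Lambda T}\sup_t\|\gamma-\gamma'\|.\tag{A1}
$$

Taking $\gamma=\gamma_*$ and $\gamma'=0$ proves the first part of Eq. (5).

For the second part, define

$$
\Gamma(\gamma)=\Big[\int_0^T\sum_jc_{ij}(r_j^\gamma-r_j^0)^2dt\Big]^{1/2}.
$$

On $\mathcal E$, Eq. (A1) shows that $\Gamma$ is Lipschitz with constant $\sqrt Te^{\Lambda T}$. It also shows that $\mathbb E[\Gamma(\gamma)^2\mid\mathcal F]\le pnTe^{2\Lambda T}\to0$ for each fixed $\gamma$. Using a finite net, we conclude that $1_{\mathcal E}\sup\Gamma\to0$ in probability, where the supremum is over any fixed compact set of paths.

It remains to place $\gamma_*$ in such a set. Since $|h\phi'(h)|\le1$, we have $|\dot r_i|\le1+|(Wr)_i|$. Exchangeability gives

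$$
\mathbb E\Big[1_{\|W\|\le\Lambda}\int_0^T\dot r_i^2\,dt\Big]\le(1+\Lambda)^2T.
$$

By Markov's inequality and the Arzelà–Ascoli theorem, $\gamma_*$ lies in a fixed compact set with probability as close to one as we wish. Thus $\Gamma(\gamma_*)=o_P(1)$. ∎

## APPENDIX B: THE DECAYING SOLUTION IS A COVARIANCE

In the situation of Eq. (14), put $q=\Delta-w$. This function is even, with $0<q\le q(0)=d$. Expanding Eq. (10) about $w\ge0$ gives

$$
G(w+y)=-\beta y+P(y),\qquad |y|\le d,
$$

where $\beta=-G'(w)>0$. Here $P$ is a nonzero power series with nonnegative coefficients and no terms of degree below two. So $\ddot q=\beta q-P(q)$, and $q$ and $\dot q$ decay exponentially.

Let $U(y)=\beta y^2-2\int_0^yP$. On $[0,d]$ it equals $2I(w+y)\ge0$, and $U(-y)\ge U(y)$. Define the action $S(u)=\int_{\mathbb R}[\dot u^2+U(u)]\,dt$. Every $u\in H^1(\mathbb R)$ with $|u|\le u(0)=d$ satisfies

$$
S(u)\ge2\int|\dot u|\sqrt{U(u)}\,dt\ge4\int_0^d\sqrt U=S(q),\tag{B1}
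$$

where the last equality uses $\dot q^2=U(q)$.

Let $q^\sharp$ be the function with Fourier transform $|\hat q|$. Then $|q^\sharp|\le q^\sharp(0)$, and $\nu=d/q^\sharp(0)\le1$. Passing from $q$ to $q^\sharp$ preserves $\int q^2$ and $\int\dot q^2$. It cannot decrease $\int q^k$ for $k\ge3$, since this integral is a positive multiple of the $k$-fold convolution of $\hat q$ at zero. Hence Eq. (B1) gives

$$
S(q)\le S(\nu q^\sharp)\le S(\nu q).
$$

On the other hand, $\int(\dot q^2+\beta q^2)=\int qP(q)$. So for $0<\kappa<1$,

$$
\frac{d}{d\kappa}S(\kappa q)=2\int q\,[\kappa P(q)-P(\kappa q)]\,dt>0.
$$

Therefore $\nu=1$, which means $\int|\hat q|=\int\hat q$. Thus $\hat q\ge0$, and $\Delta=w+q$ is a covariance by Bochner's theorem. ∎
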